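# Learning Shared Representations from a Single Local Average: Error Floors and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with a shared low-dimensional representation, a natural message for each client is the average of its response-weighted covariates. The rate-optimal estimator of Niu, Su, Xu and Yang uses two independent replicas of this average. We ask whether the second replica is necessary, and we determine the minimax error when the server receives only one.

With $n$ samples per client and a well-represented $k$-dimensional subspace, the error has a floor of order $\min\{k/n,1\}$ that no number of clients can remove. The proof constructs Gaussian client populations with different subspaces whose local averages have exactly the same law, for every $n$. We also find the sharp asymptotic value of the floor, which jumps from $\pi/4$ to $\pi/2$ at an explicit threshold. For Gaussian data in high dimension, the floor is controlled by a single scalar per client, the overall scale of its data. When the scales are approximately known, a norm-weighted spectral estimator goes below the floor although the covariance matrices remain unknown, and we prove that its rate is optimal up to logarithmic factors.

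## 1 Introduction

Clients that cannot share their records often share summary statistics. How much of the structure common to the clients survives in such summaries?

We study this question in the model of Niu et al. (2024). There are $M$ clients, and client $i$ holds $n_i$ samples $(x_{ij},y_{ij})\in\mathbb R^d\times\mathbb R$ with $\mathbb E[y_{ij}\mid x_{ij}]=x_{ij}^\top\theta_i^\star$. Its covariance matrix $\Gamma_i$ is unknown. The cross-correlation vectors lie in a common subspace:
$$
\mu_i:=\mathbb E[y_{ij}x_{ij}]=\Gamma_i\theta_i^\star=B^\star\alpha_i^\star, \tag{1}
$$
where $B^\star\in\mathbb R^{d\times k}$ has orthonormal columns. Let $N=\sum_i n_i$, and let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of the client diversity matrix
$$
D=\frac1N\sum_{i=1}^M n_i\alpha_i^\star(\alpha_i^\star)^\top .
$$
The problem is *well represented* when $\lambda_1\asymp\lambda_k\asymp1/k$.

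The simplest summary of client $i$ is its local average
$$
\widehat z_i=\frac1{n_i}\sum_{j=1}^{n_i}y_{ij}x_{ij},
$$
which is proportional to the gradient of its squared loss at the origin. Niu et al. first derive the estimator given by the leading eigenvectors of $\sum_i n_i\widehat z_i\widehat z_i^\top$. Their Proposition 4.3 shows that unknown covariances and fourth moments bias this matrix. They therefore split each dataset and multiply two independent local averages, which gives the optimal rate in well-represented cases.

That calculation rules out one estimator. It leaves open whether higher moments or the full likelihood could remove the bias. **Can $B^\star$ be learned from $\widehat z_1,\dots,\widehat z_M$ alone, and at what rate?**

| Server observes | Previously known | This work |
|---|---|---|
| Two replicas | Optimal rate $\sqrt{dk/N}+\sqrt{Mdk^2/N^2}$ | |
| One average | Lower bound from the first row; bias of particular estimators | Optimal rate $\sqrt{dk/N}+k/n$ |
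| One average, Gaussian data, scales known to accuracy $h\ge n/d$ | | Optimal rate $\sqrt{dk/N}+\min\{k/n,\ kh+\sqrt{dk(n+k)/N}\}$ |

*Table 1: Subspace estimation error in well-represented cases with $n_i\equiv n$. Rates are truncated at one and omit logarithmic factors. The lower bounds in the first and third rows assume $k\gtrsim\log M$.*

### 1.1 Main Results

**An error floor.** For any condition number of $D$, the minimax error with one average is of order
$$
\sqrt{\frac d{N\lambda_k}}+\frac{M}{N\lambda_k}.
$$
The second term equals $1/(n\lambda_k)$ and does not decrease with $M$. The lower bound holds for Gaussian covariates and independent Gaussian noise, even if the server also receives every response $y_{ij}$.

**The sharp constant.** Suppose the data are Gaussian and each matrix $\mathbb E[y_{ij}^2]\Gamma_i$ is within $\rho$ of the identity. As $n\to\infty$ with $n\lambda_k\to s$, the minimax angle with unlimited clients converges to
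$$
\tfrac12\arcsin(2\rho/s)\quad\text{if }s>2\rho,
\qquad\qquad
\pi/2\quad\text{if }s<2\rho .
$$
The biased spectral estimator above attains this value.

**Going below the floor.** Suppose in addition that each scale $\mathbb E[y_{ij}^2]\operatorname{tr}(\Gamma_i)/d$ is within $h$ of one, where $h\ge n/d$. Then the floor is of order $\min\{h,1/n\}/\lambda_k$, and the third row of Table 1 gives the full rate. For $n\ge k$ and $h\ll1/n$, the error passes through four phases as $M$ grows:
$$
\sqrt{dk/N}\ \longrightarrow\ k/n\ \longrightarrow\ \sqrt{dk/M}\ \longrightarrow\ kh .
$$
The transitions occur at $M\asymp dn/k$, $dn^2/k$ and $d/(kh^2)$.

### 1.2 Algorithmic and Analytical Innovations

A normal approximation suggests a floor, since random variation in $\mu_i$ resembles extra noise covariance. This argument is unreliable, because enough clients can detect the error of the approximation. With known scales it gives the wrong answer. The norm of $\widehat z_i$ then reveals the fluctuation of $\sum_jy_{ij}^2$, which affects signal and noise differently. Our second estimator uses this difference to separate them.

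A proof of the floor therefore needs an exact identity. We place each client's scale, mean and covariance on a circle and tilt the uniform law on that circle. A rotation of the circle then exchanges two different subspaces. The resulting priors have bounded support, so the floor holds for arbitrarily large $M$.

### 1.3 Notation and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for moment norms. The largest principal angle is $\angle(B,B')=\arcsin\|BB^\top-B'B'^\top\|$. It is within a factor $\pi/2$ of the usual $\sin\Theta$ distance. Let $L=\log(d+N)$ and $a\wedge b=\min\{a,b\}$. Constants $c,C$ depend only on the fixed constants in Section 3, and $\widetilde\Theta$ hides powers of $L$.

Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds, and Section 6 applies them. Sections 7 and 8 contain the proofs. Section 9 concludes.

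## 2 Related Work

**Statistical Rates for Shared Representations.** Following Tripuraneni et al. (2021), Du et al. (2021) and Collins et al. (2021), Niu et al. (2024) found the optimal rate in well-represented cases. Cai, Chakraborty and Kpotufe (2026) removed the dependence on the condition number in several regimes. Their analysis of spectral aggregation contains a bias term determined by the taskwise error covariances. They give an example in which this bias makes the estimator inconsistent, and they avoid it by whitening or by isotropy. Our Theorem 4.1 is a bound of the same type and uses the one-sided perturbation idea of Cai and Zhang (2018). Our contributions are the lower bounds for all estimators, the sharp constant, and the rate with known scales.

**Identifiability under Non-Isotropic Noise.** Confounding between weak factors and correlated noise is familiar from approximate factor models (Chamberlain and Rothschild, 1983). Normal location-scale mixtures are also classically non-identifiable (Teicher, 1960). The closest result to our lower bound is that of Duchi et al. (2022), who show that one data point per user is insufficient for subspace recovery under non-spherical additive noise. In our problem the noise in $\widehat z_i$ cannot be chosen freely. It is a non-Gaussian sum generated by the regression model, and its law depends on the signal.

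**Fourth-Moment Methods and Mixtures.** Weighting outer products by squared norms goes back to Cardoso (1989). For Gaussian data the local average is a normal variance-mean mixture in the sense of Barndorff-Nielsen et al. (1982). Our circle identity is in the spirit of the mean value theorem of Ásgeirsson (1937), although its proof is elementary.

## 3 Model and Assumptions

Clients are independent, and samples are i.i.d. within each client.

**Assumption 3.1 (Sub-gaussian regression).** We have $y_{ij}=x_{ij}^\top\theta_i^\star+\xi_{ij}$, where $x_{ij}$ and $\xi_{ij}$ are independent, centered and sub-gaussian with constant variance proxies. The eigenvalues of $\Gamma_i$ lie between two positive constants.

**Assumption 3.2 (Shared structure).** Equation (1) holds with $\|\alpha_i^\star\|\le1$ and $\lambda_k>0$.

These are the assumptions of Niu et al. Our finer results concern the following special case, in which $\rho\in(0,1/2]$ is a fixed constant and $0<h\le\rho$.

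**Assumption 3.3 (Gaussian clients).** Each pair $(x_{ij},y_{ij})$ is jointly Gaussian with $\mathbb E y_{ij}^2\in[1/2,2]$. The matrix $C_i=\mathbb E[y_{ij}^2]\Gamma_i$ satisfies
$$
\|C_i-I_d\|\le\rho,\qquad |\operatorname{tr}(C_i)/d-1|\le h .
$$

When $h=\rho$, the trace condition follows from the spectral one. If every feature and the response have unit population variance, the trace condition holds for every $h$.

For minimax statements we take $n_i\equiv n$. Let $\mathcal S(\lambda)$ contain the instances satisfying Assumptions 3.1–3.2 with $\lambda_k\ge\lambda$. Let $\mathcal G(\lambda,h)$ contain the centered instances satisfying Assumptions 3.2–3.3 with $\lambda I_k\preceq D\preceq6\lambda I_k$. We fix the constants in Assumption 3.1 so that $\mathcal G(\lambda,h)\subset\mathcal S(\lambda)$. For a class $\mathcal P$, define
$$
\mathcal R(\mathcal P)=\inf_{\widehat B}\sup_{\mathcal P}\mathbb E\,\angle(\widehat B,B^\star),
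$$
where $\widehat B$ ranges over possibly randomized functions of $\widehat z_1,\dots,\widehat z_M$ with $k$ orthonormal columns.

A centered Gaussian client can be written as
$$
y\sim N(0,1/\beta),\qquad x\mid y\sim N(ym,\Sigma). \tag{2}
$$
Conversely, any $\beta>0$, $m\in\mathbb R^d$ and $\Sigma\succ0$ define a linear regression with independent Gaussian noise. Its parameters are $\mu=m/\beta$ and $C=\Sigma/\beta+mm^\top/\beta^2$. With $T=n\widehat z$ and $Y=\sum_{j\le n}y_j^2$, we have
$$
T\mid y_1,\dots,y_n\ \sim\ N(Ym,Y\Sigma). \tag{3}
$$
Equivalently, with $S=C-\mu\mu^\top$,
$$
T=W\mu+\sqrt W\,g,\qquad W\sim\chi_n^2,\quad g\sim N(0,S)\ \text{ independent}. \tag{4}
$$

## 4 Estimators and Error Upper Bounds

### 4.1 The Plain Spectral Estimator

Let $\widehat B_1$ consist of the top $k$ eigenvectors of $\sum_in_i\widehat z_i\widehat z_i^\top$.

**Theorem 4.1.** Under Assumptions 3.1–3.2, for any sample sizes $n_i\ge1$,
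$$
\mathbb E\,\angle(\widehat B_1,B^\star)\le C\left(L^2\sqrt{\frac d{N\lambda_k}}+\frac M{N\lambda_k}\right).
$$

The bound does not involve $\lambda_1$, and its second term carries no logarithmic factor.

### 4.2 A Norm-Weighted Estimator

By (4), $\mathbb E[TT^\top\mid W]=W^2\mu\mu^\top+WS$. The signal is quadratic in $W$ and the nuisance is linear. The moments of $\chi^2_n$ give
$$
\mathbb E\big[(W-n-2)TT^\top\big]=2n(n+2)\,\mu\mu^\top
$$
for every $S$. The server does not see $W$. However, $\|T\|^2/d$ approximates it when $d$ is large and the scale is close to one.

We therefore set $T_i=n\widehat z_i$ and let $\widehat B_2$ consist of the eigenvectors for the $k$ largest eigenvalues of
$$
Z=\frac1{Mn(n+2)}\sum_{i=1}^M\left(\frac{\|T_i\|^2}d-n-2\right)T_iT_i^\top. \tag{5}
$$

**Theorem 4.2.** Suppose Assumptions 3.1–3.3 hold, $n_i\equiv n$, $M\ge d$ and $n/d\le h\le1/(50n)$. Then
$$
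\mathbb E\,\angle(\widehat B_2,B^\star)\le C\left(\frac h{\lambda_k}+L^5\sqrt{\frac{d(1+n\lambda_1)}{N\lambda_k^2}}\right).
$$

For example, take standardized data, bounded $n$ and a well-represented subspace. The error is then $\widetilde O(\sqrt{dk^2/M})+O(k/d)$, which is the two-replica rate plus $k/d$.

## 5 Minimax Lower Bounds

### 5.1 Exactly Indistinguishable Populations

Fix integers $n,J\ge1$, a number $0<\gamma<1/J$, a symmetric matrix $\Sigma_0$, and vectors $v,u_1^\pm,\dots,u_J^\pm\in\mathbb R^d$. Put $\Delta_l=u_l^+(u_l^+)^\top-u_l^-(u_l^-)^\top$. For signs $\omega\in\{\pm1\}^J$ and angles $\phi\in[-\pi,\pi]^J$, define
$$
\beta=1-\gamma\sum_l\cos\phi_l,\qquad
m=v+\sum_lu_l^{\omega_l}\sin\phi_l,\qquad
\Sigma=\Sigma_0-\frac1\gamma\sum_l\omega_l\Delta_l\cos\phi_l. \tag{6}
$$

**Theorem 5.1.** Suppose $\Sigma\succ0$ for all $\omega$ and $\phi$. Draw $\phi$ with density proportional to $\beta^{-n/2}$, and then draw $n$ samples from (2). The joint law of $(y_1,\dots,y_n,\widehat z)$ does not depend on $\omega$.

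For $J=1$ and $v=0$, one population has all its vectors $\mu$ on the line through $u_1^+$. The other has them on the line through $u_1^-$. No number of local averages can distinguish the two.

### 5.2 Optimal Rates

**Theorem 5.2.** There are constants $c,c_0,C_0>0$, depending only on $\rho$, with the following property. Suppose
$$
k\lambda\le c_0,\qquad M\ge C_0k,\qquad d\ge\max\{2k,C_0\}, \tag{7}
$$
and $1/d\le h\le\rho$. Then
$$
\mathcal R(\mathcal G(\lambda,h))\ge c\left[\left(\sqrt{\frac d{N\lambda}}+\frac{h\wedge n^{-1}}\lambda\right)\wedge1\right]. \tag{8}
$$
If also $\lambda\log M\le c_0$, then
$$
\mathcal R(\mathcal G(\lambda,h))\ge c\left[\sqrt{\frac{d(1+n\lambda)}{N\lambda^2}}\wedge\frac1{n\lambda}\wedge1\right]. \tag{9}
$$
Both bounds remain valid if the estimator also observes all responses.

The normalization already forces $k\lambda\le1$. In well-represented cases, the extra condition for (9) is $k\gtrsim\log M$, which Niu et al. also assume in their lower bound.

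Taking $h=\rho$ in (8) and applying Theorem 4.1 gives the general rate.

**Corollary 5.1.** Under (7),
$$
\mathcal R(\mathcal S(\lambda))=\widetilde\Theta\left(\left(\sqrt{\frac d{N\lambda}}+\frac1{n\lambda}\right)\wedge1\right).
$$

**Corollary 5.2.** Under (7), if $\lambda\log M\le c_0$ and $n/d\le h\le\rho$, then
$$
\mathcal R(\mathcal G(\lambda,h))=\widetilde\Theta\left(\left(\sqrt{\frac d{N\lambda}}+\min\left\{\frac1{n\lambda},\ \frac h\lambda+\sqrt{\frac{d(1+n\lambda)}{N\lambda^2}}\right\}\right)\wedge1\right).
$$

*Proof.* The lower bound follows from (8), (9) and $a\wedge(b+b')\le a\wedge b+a\wedge b'$. If $M<d$ or $h>1/(50n)$, the inner minimum is of order $1/(n\lambda)$ and Theorem 4.1 gives the upper bound. Otherwise, use whichever of Theorems 4.1 and 4.2 gives the smaller bound. ∎

### 5.3 The Sharp Error Floor

**Theorem 5.3.** Consider a sequence of parameters with $n\to\infty$, $n\lambda\to s\in(0,\infty)$, $k\lambda\le1/16$ and $d-k\to\infty$. Along this sequence, both $\liminf_{M\to\infty}\mathcal R(\mathcal G(\lambda,\rho))$ and $\limsup_{M\to\infty}\mathcal R(\mathcal G(\lambda,\rho))$ converge to
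$$
\begin{cases}\frac12\arcsin(2\rho/s),& s>2\rho,\\[2pt] \pi/2,& s<2\rho.\end{cases}
$$
The estimator $\widehat B_1$ attains this limit.

As $s$ decreases to $2\rho$, the minimax angle rises only to $\pi/4$. Below that threshold, no estimator improves on an arbitrary guess in the worst case.

## 6 Applications

### 6.1 When to Send a Second Replica

Consider well-represented cases under the conditions of Section 5, and ignore logarithmic factors. If $M\lesssim dn/k$, one average achieves the rate $\sqrt{dk/N}$, which is optimal even with raw data. Beyond that point, more clients improve the two-replica rate and leave the one-average rate unchanged.

The contrast is largest when $n\lesssim k$. Two replicas give consistent estimation once $N\gg dk^2/n$, while one average never does. For Gaussian clients with scales known to accuracy $n/d\le h\ll1/k$, one average gives consistency exactly when $N\gg dk^2$. The method-of-moments rate $\sqrt{dk^2/N}$ of Tripuraneni et al. (2021) is suboptimal for raw data. Up to the floor $kh$, it is the minimax rate in this setting.

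### 6.2 Clients with One Sample

When $n=1$, the pair $(y,\widehat z)$ determines the raw sample almost surely. Theorem 5.2 with $h=\rho$ then gives a constant lower bound for all estimators with access to the raw data, however large $M$ is. Thus the requirement $n_i\ge2$ of Niu et al. cannot be dropped under their assumptions, even for Gaussian covariates and independent Gaussian noise.

## 7 Proof of the Upper Bounds in Theorems 4.1 and 4.2

We use two known results.

**Lemma 7.1 (Tropp, 2016).** Let $Z_1,\dots,Z_M$ be independent matrices with both dimensions at most $d$. Suppose $\|\sum_i\mathbb EZ_iZ_i^\top\|$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|$ are at most $\nu$. Suppose also that $\big\|\|Z_i\|\big\|_{L^p}\le Kp^q$ for all $p\ge2$. Then
$$
\mathbb E\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|\le C_q\big(\sqrt{\nu L}+KL^{q+1}\big).
$$

Tropp's Theorem I bounds the left side by $C\sqrt{\nu L}+CL(\mathbb E\max_i\|Z_i\|^2)^{1/2}$. The stated form follows by bounding the maximum with the $p$-th moments for $p=2+L$.

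**Lemma 7.2 ($\sin2\Theta$ theorem; Davis and Kahan, 1970).** Let $A\succeq0$ have rank $k$, with nonzero eigenvalues at least $\zeta$. Let $F$ be symmetric with $\|F\|<\zeta/2$. The largest angle between the range of $A$ and the top $k$ eigenspace of $A+F$ is at most $\frac12\arcsin(2\|F\|/\zeta)$.

In particular, this angle is at most $\pi\|F\|/\zeta$ for every symmetric $F$.

**Proof of Theorem 4.1.** Let $\widehat A=A+\Xi$ have columns $\sqrt{n_i}\widehat z_i$, where $A$ has columns $\sqrt{n_i}\mu_i$. The smallest nonzero singular value of $A$ is $\sigma=\sqrt{N\lambda_k}$. Let $V\in\mathbb R^{M\times k}$ contain its right singular vectors. We claim that
$$
\sin\angle(\widehat B_1,B^\star)\le\frac{2\|\Xi V\|}\sigma+\frac{4\|\Xi\|^2}{\sigma^2}. \tag{10}
$$
This is trivial if $\|\Xi\|>\sigma/2$. Otherwise, let $\widehat B_1\widehat\Lambda\widehat V^\top$ be the rank-$k$ truncated singular value decomposition of $\widehat A$, so that $\|\widehat\Lambda^{-1}\|\le2/\sigma$. The identities $\widehat B_1=\widehat A\widehat V\widehat\Lambda^{-1}$ and $\widehat V=\widehat A^\top\widehat B_1\widehat\Lambda^{-1}$ give
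$$
\|(I-B^\star B^{\star\top})\widehat B_1\|\le\frac{2\|\Xi\widehat V\|}\sigma,
\qquad
\|(I-VV^\top)\widehat V\|\le\frac{2\|\Xi\|}\sigma .
$$
Since $\|\Xi\widehat V\|\le\|\Xi V\|+\|\Xi\|\,\|(I-VV^\top)\widehat V\|$, (10) follows.

Let $\eta_i$ be the columns of $\Xi$. For a unit vector $u$, the variable $u^\top\eta_i$ is a normalized sum of centered sub-exponential variables. Bernstein's inequality gives $\|u^\top\eta_i\|_{L^p}\le Cp$, and hence $\big\|\|\eta_i\|\big\|_{L^p}\le Cp\sqrt d$.

The rows $V_i^\top$ of $V$ satisfy $\|V_i\|\le1$ and $\sum_iV_iV_i^\top=I_k$. Apply Lemma 7.1 to $\eta_iV_i^\top$ with $(\nu,K,q)=(Cd,C\sqrt d,1)$, and to $\eta_i\eta_i^\top$ with $(\nu,K,q)=(CMd,Cd,2)$. Since $\|\sum_i\mathbb E\eta_i\eta_i^\top\|\le CM$, we obtain
$$
\mathbb E\|\Xi V\|\le C\sqrt d\,L^2,\qquad \mathbb E\|\Xi\|^2\le C(M+dL^3).
$$
Substitute these bounds into (10). We may assume $L^2\sqrt d/\sigma\le1$, and then $dL^3/\sigma^2\le L^2\sqrt d/\sigma$. ∎

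**Proof of Theorem 4.2.** We omit the client index where possible. Write $w=\|T\|^2/d-n-2$ and $Z_i=w_iT_iT_i^\top/(n(n+2))$. In (4) we have $\|S\|\le3/2$ and $\operatorname{tr}(S)/d=1+\kappa$, where $|\kappa|\le h+1/d\le2h$. The assumptions also give $d\ge50n^2$.

*Step 1: The mean.* Recall that $\mathbb EW^r=n(n+2)\cdots(n+2r-2)$ and $\mathbb E[\|g\|^2gg^\top]=\operatorname{tr}(S)S+2S^2$. Expanding (4),
$$
\begin{aligned}
\frac{\mathbb E[\|T\|^2TT^\top]}{n(n+2)}={}&(n+4)(n+6)\|\mu\|^2\mu\mu^\top+\operatorname{tr}(S)S+2S^2\\
&+(n+4)\big(\operatorname{tr}(S)\mu\mu^\top+\|\mu\|^2S+2S\mu\mu^\top+2\mu\mu^\top S\big).
\end{aligned}
$$
Divide by $d$ and subtract $\mathbb E[TT^\top]/n=(n+2)\mu\mu^\top+S$. This gives $\mathbb EZ_i=c_i\mu_i\mu_i^\top+F_i$, where
$$
c_i=2+(n+4)\kappa+\frac{(n+4)(n+6)}d\|\mu\|^2,
$$
$$
F_i=\kappa S+\frac2dS^2+\frac{n+4}d\big(\|\mu\|^2S+2S\mu\mu^\top+2\mu\mu^\top S\big).
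$$
Here $c_i\ge2-10nh\ge1$ and $\|F_i\|\le Ch$. Hence $\mathbb EZ$ is within $Ch$ of $B^\star\widetilde DB^{\star\top}$ for some $\widetilde D\succeq D$.

*Step 2: The fluctuation.* By (4),
$$
w=(W-n-2)+W\Big(\frac{\|g\|^2}d-1\Big)+\frac{W^2\|\mu\|^2+2W^{3/2}\mu^\top g}d .
$$
Gaussian quadratic forms satisfy $\|W-n\|_{L^p}\le Cp\sqrt n$ and $\big\|\|g\|^2/d-1\big\|_{L^p}\le2h+Cp/\sqrt d\le Cp/n$. Using $d\ge n^2$ and $\|T\|^2=d(w+n+2)$, we get
$$
\|w\|_{L^p}\le Cp^2\sqrt n,\qquad
\big\|\|T\|^2\big\|_{L^p}\le Cp^2nd,\qquad
\big\|\|Z_i\|\big\|_{L^p}\le Cp^4d/\sqrt n .
$$
For a unit vector $u$, we have $\|u^\top T\|_{L^6}^2\le Cn(1+n(u^\top\mu)^2)$. Hölder's inequality then gives
$$
u^\top\mathbb E[Z_i^2]u\le\frac{\mathbb E[w^2\|T\|^2(u^\top T)^2]}{n^4}\le\frac{Cd}n\big(1+n(u^\top\mu_i)^2\big).
$$
So Lemma 7.1 applies with $\nu=CMd(1+n\lambda_1)/n$, $K=Cd/\sqrt n$ and $q=4$. Since $M\ge d$,
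$$
\mathbb E\|Z-\mathbb EZ\|\le C\left(\sqrt{\frac{d(1+n\lambda_1)L}N}+\frac{dL^5}{M\sqrt n}\right)\le CL^5\sqrt{\frac{d(1+n\lambda_1)}N}.
$$
Lemma 7.2 with $A=B^\star\widetilde DB^{\star\top}$ and $\zeta=\lambda_k$ completes the proof. ∎

## 8 Proof of the Lower Bounds in Theorems 5.1–5.3

### 8.1 The Circle Identity

**Proof of Theorem 5.1.** Fix $t\in\mathbb R^d$ and a response vector $\mathbf y$, and let $Y=\|\mathbf y\|^2$. Given $\phi$, equation (3) shows that the density of $\mathbf y$ times $\mathbb E[e^{t^\top T}\mid\mathbf y,\phi]$ equals
$$
(\beta/2\pi)^{n/2}\exp\Big(-\frac Y2\big(\beta-2t^\top m-t^\top\Sigma t\big)\Big).
$$
The prior cancels the factor $\beta^{n/2}$, and its normalizing constant does not depend on $\omega$. It remains to integrate the exponential over uniformly distributed $\phi$.

Put $\ell_l^\pm=t^\top u_l^\pm$ and $q_l=(\ell_l^+)^2-(\ell_l^-)^2$. By (6),
$$
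\beta-2t^\top m-t^\top\Sigma t=1-2t^\top v-t^\top\Sigma_0t-\sum_l\Big[\Big(\gamma-\frac{\omega_lq_l}\gamma\Big)\cos\phi_l+2\ell_l^{\omega_l}\sin\phi_l\Big].
$$
The integral factorizes over $l$. By rotation, the integral of $\exp(A\cos\phi+A'\sin\phi)$ over the circle depends only on $A^2+A'^2$. For both values of $\omega_l$,
$$
\Big(\gamma-\frac{\omega_lq_l}\gamma\Big)^2+4(\ell_l^{\omega_l})^2=\gamma^2+\frac{q_l^2}{\gamma^2}+2(\ell_l^+)^2+2(\ell_l^-)^2 .
$$
Thus the integral does not depend on $\omega$. Taking $t=0$ shows that the density of $\mathbf y$ is the same for all $\omega$. The conditional moment generating function of $T$ given $\mathbf y$ is then also the same. It is finite everywhere, so it determines the conditional law. ∎

### 8.2 A Common Family of Instances

Let $\mathcal E=\operatorname{span}(e_k,\dots,e_d)$. For a unit vector $b\in\mathcal E$, put $B(b)=(e_1,\dots,e_{k-1},b)$. The range of any estimate $\widehat B$ contains a unit vector $\widehat b\in\mathcal E$, and $\angle(\widehat B,B(b))\ge\arccos|\widehat b^\top b|$ for every $b$. The triangle inequality for angles between lines gives
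$$
\angle(\widehat B,B(b))+\angle(\widehat B,B(b'))\ge\arccos|b^\top b'|. \tag{11}
$$
For orthonormal $b_1,\dots,b_J\in\mathcal E$, the bound $\arccos x\ge\frac\pi2(1-x)$ on $[0,1]$ and Cauchy–Schwarz give
$$
\frac1J\sum_{j=1}^J\angle(\widehat B,B(b_j))\ge\frac\pi2\big(1-J^{-1/2}\big). \tag{12}
$$

Let $v_i=2\sqrt{(k-1)\lambda}\,e_{j(i)}$, where $j(i)$ cycles through $1,\dots,k-1$. If $k=1$, let $v_i=0$. Since $k\lambda\le1/16$, we have $\|v_i\|\le1/2$.

A *type* is a triple $(\beta,a,H)$, where $a\in\mathbb R$ and $H$ is a symmetric matrix supported on $\mathcal E$. Given $b$, the clients draw i.i.d. types, and client $i$ follows (2) with
$$
m=v_i+ab,\qquad\Sigma=I-v_iv_i^\top+H. \tag{13}
$$
Then $B^\star=B(b)$ and $\alpha_i^\star=(v_i,a)/\beta$, with $v_i$ viewed in $\mathbb R^{k-1}$.

**Lemma 8.1.** Suppose that $|\beta-1|\le0.01$ and $\|H\|\le1/2$ almost surely.

(i) If $|a|\le0.1$, then $\|\alpha_i^\star\|\le1$ and
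$$
\|C_i-I\|\le\|H\|+|a|+3|\beta-1|,\qquad
\Big|\frac{\operatorname{tr}C_i}d-1\Big|\le\frac{|\operatorname{tr}H|+a^2}d+3|\beta-1|.
$$

(ii) Suppose $M\ge10k$, $\mathbb E[a/\beta^2]=0$ and $\mathbb E(a/\beta)^2\in[(1+\varepsilon)\lambda,5\lambda]$ for some $0<\varepsilon\le1$. Then $\lambda I\preceq D\preceq6\lambda I$ except with probability $C(k+\mathbb Ea^4/\lambda^2)/(M\varepsilon^2)$.

*Proof.* For (i), note that $\|\Sigma\|\le3/2$ and $\|m\|^2\le0.26$. So $C_i=\Sigma/\beta+mm^\top/\beta^2$ is within $3|\beta-1|$ of
$$
\Sigma+mm^\top=I+H+a(v_ib^\top+bv_i^\top)+a^2bb^\top.
$$
The claims follow since $v_i\perp b$.

For (ii), the leading $(k-1)\times(k-1)$ block of $D$ is diagonal with entries in $[3\lambda,5\lambda]$. Let $D_0$ be the diagonal matrix formed by this block and $\mathbb E(a/\beta)^2$. The entries of $D-D_0$ are sums of independent centered variables, so $\mathbb E\|D-D_0\|_F^2\le C(k\lambda^2+\mathbb Ea^4)/M$. The conclusion holds whenever $\|D-D_0\|\le\varepsilon\lambda$. Markov's inequality finishes the proof. ∎

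Given a prior on instances, let $p_0$ be the probability that the instance lies outside $\mathcal G(\lambda,h)$. The worst-case risk of an estimator is at least each of
$$
x\big(\mathbb P\{\angle(\widehat B,B^\star)\ge x\}-p_0\big)\quad(x>0),
\qquad\qquad
\mathbb E\,\angle(\widehat B,B^\star)-\frac\pi2p_0, \tag{14}
$$
where the probability and expectation include the prior. Below, the estimator may use all responses as well as the local averages.

### 8.3 Proof of Theorem 5.2

We prove the two terms of (8) and the bound (9) separately. The constant $c_0$ is taken small and $C_0$ large, in terms of $\rho$.

**Proof of the floor term in (8).**

*Step 1: Two populations.* Set $\gamma=(\rho/50)(h\wedge n^{-1})$. Choose unit vectors $b^\pm\in\mathcal E$ at an angle $\vartheta\le\pi/2$ with
$$
\sin\vartheta=\frac{\rho\gamma}{12\lambda}\wedge1 .
$$
For client $i$, use the prior of Theorem 5.1 with $J=1$, $u^\pm=\sqrt{6\lambda}\,b^\pm$, $v=v_i$ and $\Sigma_0=I-v_iv_i^\top$. This has the form (13), with $b=b^\omega$, $a=\sqrt{6\lambda}\sin\phi$, $\operatorname{tr}H=0$ and
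$$
\|H\|\le6\lambda\sin\vartheta/\gamma\le\rho/2 .
$$

*Step 2: Membership in the class.* We have $|a|\le\rho/5$ and $|\beta-1|\le\gamma$. Lemma 8.1(i) and $h\ge1/d$ show that Assumption 3.3 holds surely. Since $n\gamma\le0.01$, the density of $\phi$ is within a factor $1.02$ of uniform. It is also even. Hence $\mathbb E(a/\beta)^2\in[2\lambda,5\lambda]$, $\mathbb E[a/\beta^2]=0$ and $\mathbb Ea^4\le36\lambda^2$. Lemma 8.1(ii) with $\varepsilon=1$ gives $p_0\le1/4$.

*Step 3: Indistinguishability.* By Theorem 5.1 and independence across clients, the observations have the same law under both signs. By (11), under at least one sign the error is at least $\vartheta/2$ with probability at least $1/2$. Then (14) gives risk at least $\vartheta/8$, as required. ∎

**Proof of the first term in (8) and of (9).**

*Step 1: A packing.* The Gilbert–Varshamov bound gives at least $e^{(d-k)/8}$ unit vectors $u\in\operatorname{span}(e_{k+1},\dots,e_d)$ at pairwise distance at least one. For $0<\delta\le1/2$, put $b=\sqrt{1-\delta^2}\,e_k+\delta u$. The lines through these vectors are separated by angles of at least $\delta$.

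Let $P_b$ be the law of one client's observations under a prior specified below. Draw $b$ uniformly from the packing. The mutual information between $b$ and all observations is at most $M\max\mathrm{KL}(P_b\|P_{e_k})$, where the maximum is over clients and the packing. Suppose that
$$
M\max\mathrm{KL}(P_b\|P_{e_k})\le(d-k)/32\qquad\text{and}\qquad p_0\le1/4. \tag{15}
$$
Fano's inequality and (11) then show that the error is at least $\delta/2$ with probability at least $1/2$. By (14), the risk is at least $\delta/8$.

*Step 2: The parametric term.* Take $\beta=1$, $H=0$, and $a=\pm\sqrt{2\lambda}$ with equal probabilities. Lemma 8.1 gives $p_0\le1/4$. Conditioning on $a$ and the responses in (3),
$$
\mathrm{KL}(P_b\|P_{e_k})\le\tfrac12\mathbb E[Ya^2]\,\|b-e_k\|^2\le2n\lambda\delta^2 .
$$
So (15) holds with $\delta=c(\sqrt{d/(N\lambda)}\wedge1)$. This proves the first term of (8).

*Step 3: A compensated prior.* Take $\beta=1$, $a\sim N(0,2\lambda)$ and $H=-2n\lambda\Delta$, where $\Delta=bb^\top-e_ke_k^\top$. We have $\operatorname{tr}\Delta=0$, $\|\Delta\|=\delta$ and $\|\Delta\|_F^2=2\delta^2$. Require $\delta\le\rho/(4n\lambda)$, so that $\|H\|\le\rho/2$. Since $\lambda\log M\le c_0$,
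$$
\mathbb P\{\max_i|a_i|>\rho/5\}\le2Me^{-\rho^2/(100\lambda)}\le1/8 .
$$
Lemma 8.1 again gives $p_0\le1/4$.

*Step 4: Its divergence.* The responses have a law free of $b$. Given them, the component of $T$ in $\mathcal E^\perp$ also has a law free of $b$, and it is independent of the component in $\mathcal E$. The latter, divided by $\sqrt Y$, is centered Gaussian with covariance
$$
K_b=I+H+p\,bb^\top,\qquad p=2\lambda Y .
$$
Put $K_0=I+p\,e_ke_k^\top$. Then $K_b-K_0=2\lambda(Y-n)\Delta$ and $K_b\succeq\frac12(I+p\,bb^\top)$. The resolvent identity gives $K_0^{-1}\Delta(I+p\,bb^\top)^{-1}=\Delta/(1+p)$. The conditional divergence is at most its symmetrization, which is
$$
\frac12\operatorname{tr}\big(K_0^{-1}(K_b-K_0)K_b^{-1}(K_b-K_0)\big)\le\frac{8\lambda^2\delta^2(Y-n)^2}{1+2\lambda Y}.
$$
Now $Y\sim\chi_n^2$, so $\operatorname{Var}Y=2n$ and $\mathbb P\{Y<n/2\}\le e^{-n/16}$. Since $\lambda\le1$,
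$$
\mathrm{KL}(P_b\|P_{e_k})\le8\lambda^2\delta^2\Big(\frac{2n}{1+n\lambda}+n^2e^{-n/16}\Big)\le\frac{Cn\lambda^2\delta^2}{1+n\lambda}.
$$
Thus (15) and the requirement in Step 3 hold when $\delta$ is a small constant times the bracket in (9). ∎

### 8.4 Proof of Theorem 5.3

*Step 1: The upper bound.* By (4), $\mathbb E[n\widehat z_i\widehat z_i^\top]=(n+1)\mu_i\mu_i^\top+C_i$. For fixed $n$ and $d$, the fourth moments of $\widehat z_i$ are bounded uniformly over the class. Hence, as $M\to\infty$,
$$
\frac1M\sum_in\widehat z_i\widehat z_i^\top=I+(n+1)B^\star DB^{\star\top}+F,\qquad\|F\|\le\rho+o_{\mathbb P}(1),
$$
uniformly over the class. If $(n+1)\lambda>2\rho$, Lemma 7.2 bounds the limiting risk of $\widehat B_1$ by $\frac12\arcsin\big(2\rho/((n+1)\lambda)\big)$. The bound $\pi/2$ always holds.

*Step 2: A strongly tilted prior.* Fix $J$ and a small $\varepsilon>0$. Use the prior of Theorem 5.1 with $\gamma=n^{-1/2}$, $v=v_i$ and $\Sigma_0=I-v_iv_i^\top$. Then $\beta\to1$ uniformly.

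Put $f(\phi)=\sum_l(1-\cos\phi_l)$, so that $\beta=1-J\gamma+\gamma f$. Fix $x>0$. For large $n$, the density on $\{f\ge2x\}$ is at most $e^{-n\gamma x/4}$ times its minimum on $\{f\le x\}$. Since $n\gamma\to\infty$, it follows that $\phi\to0$ in probability.

The derivative of $\sin\phi_l\,\beta^{-n/2-1}$ in $\phi_l$ integrates to zero over the circle. Therefore
$$
\mathbb E\frac{\sin^2\phi_l}{\beta^2}=\frac2{(n+2)\gamma}\,\mathbb E\frac{\cos\phi_l}\beta=\frac{2+o(1)}{n\gamma}.
$$
Set $r^2=(1+2\varepsilon)n\lambda\gamma/2$, so that $r\to0$. The coefficient $a=r\sin\phi_l$ satisfies $\mathbb E[a/\beta^2]=0$ and $\mathbb E(a/\beta)^2=(1+2\varepsilon+o(1))\lambda$. Suppose $\|H\|$ stays below $\rho$ by a fixed margin. Then for every sufficiently large $n$, Lemma 8.1 gives $p_0\to0$ as $M\to\infty$. No trace condition needs checking, because $h=\rho$.

*Step 3: The case $s>2\rho$.* Take $J=1$ and $u^\pm=rb^\pm$, where the angle $\vartheta\le\pi/2$ between the unit vectors $b^\pm\in\mathcal E$ satisfies $\sin\vartheta=2\rho/((1+3\varepsilon)s)$. Then
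$$
\|H\|\le\frac{r^2\sin\vartheta}\gamma\to\frac{1+2\varepsilon}{1+3\varepsilon}\,\rho<\rho .
$$
The two populations produce the same observations in law. By (11) and (14), the limiting risk is at least $\vartheta/2$. Let $\varepsilon\to0$.

*Step 4: The case $s<2\rho$.* Choose $\varepsilon$ with $(1+2\varepsilon)s<2\rho$. Take orthonormal $b_1,\dots,b_J\in\mathcal E$, and set $u_l^+=rb_l$ and $u_l^-=0$. Under hypothesis $j$, let $\omega_j=+1$ and let all other signs be $-1$. Then $B^\star=B(b_j)$, $a=r\sin\phi_j$, and
$$
\|H\|=\frac{r^2}\gamma\Big\|\sum_l\omega_l\cos\phi_l\,b_lb_l^\top\Big\|\le\frac{r^2}\gamma\to\frac{(1+2\varepsilon)s}2<\rho .
$$
By Theorem 5.1, all $J$ hypotheses produce the same observations in law. By (12) and (14), the limiting risk is at least $\frac\pi2(1-J^{-1/2})$. Since $d-k\to\infty$, we may take $J$ arbitrarily large. ∎

## 9 Conclusion and Future Directions

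A single local average determines the shared subspace only up to an angle of order $1/(n\lambda_k)$ in the worst case. The bias of the plain spectral estimator therefore reflects a loss of information. For high-dimensional Gaussian clients, knowing one scale per client lowers this floor. These statements concern the statistic $\widehat z_i$, and they do not apply to arbitrary messages of the same length.

Two questions remain. When $h<n/d$, which includes exactly standardized data, our upper bounds apply with $h$ replaced by $n/d$, but we have not determined the exact floor. It would also be useful to know whether unknown fourth moments alone produce a floor when the covariates are non-Gaussian and their covariance is known.
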